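# The Enlargement Threshold of One-Dimensional Relaxations for Orthogonal Packing

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. The Volume Bound
3. Low-Dimensional Relaxations of OPP
4. The Hard Instances
5. Probing and Lifting
6. A Bound from the Container Walls
7. Conclusions

## Abstract

We study the feasibility version of $d$-dimensional orthogonal packing without rotation (OPP). Infeasibility is usually proved by one-dimensional relaxations: the bar, slice and contiguous relaxations, and volume bounds from conservative scales, possibly strengthened by probing. We ask by what factor the container sides must be enlarged so that every instance accepted by these relaxations, in any dimension, can be packed. The answer is exactly 2, the same as for the plain volume bound.

The transition at 2 is abrupt. One doubled container always suffices. For every $\lambda<2$ and all large $d$, there are instances with only two side lengths that pass all these tests and need $2^{\Omega(d)}$ containers enlarged by $\lambda$. These instances also pass all products of exact bounds on blocks of up to $cd$ axes, where $c=c(\lambda)>0$. If item sizes are at most $1/m$ of the container sizes, with $m$ an integer, the threshold is exactly $1+1/m$. Finally, we give a transportation bound that rejects our instances for $m=1$ in polynomial time.

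**Keywords:** packing, relaxation, conservative scales, dual-feasible function, probing, resource augmentation

## 1 Introduction

An instance of the *Orthogonal Packing Problem* (OPP) consists of a container with integer sizes $W_k$, $k\in D=\{1,\dots,d\}$, and items $i\in I=\{1,\dots,n\}$ with integer sizes $1\le w_i^k\le W_k$. The instance is *feasible* if the items have translates inside the container with pairwise disjoint interiors.

Belov, Kartak, Rohling and Scheithauer [BKRS09] compared the one-dimensional relaxations of OPP with each other and with volume bounds from dual-feasible functions (DFFs). They strengthened the relaxations by probing, and suggested combining them with conservative scales and using slices of higher dimension. We determine what this whole approach can guarantee independently of the dimension.

### 1.1 The threshold of a relaxation

A relaxation either rejects an instance or accepts it. An accepted instance may be infeasible, and we want to know by how much. The *threshold* of a relaxation is the infimum of all $\lambda\ge1$ such that every accepted instance, of any dimension, fits into the container $(\lambda W_1,\dots,\lambda W_d)$. We also consider the threshold for *$m$-small* instances, those with $w_i^k\le W_k/m$ for all $i,k$.

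We shall repeatedly use that rounding all coordinates of a packing down gives a packing again, because the item sizes are integers.

### 1.2 Relaxations and bounds

The *contiguous relaxation* along an axis treats the items as non-preemptive jobs that share one resource. The *slice* and *bar relaxations* are two cutting-stock problems derived from it [BKRS09, Sch99]. Fekete and Schepers [FS04] introduced *conservative scales*, modified sizes that keep every one-dimensional pattern feasible, and proved that the volume bound remains valid for them. Methods for choosing the scales are given in [CM09, BKRS13].

The closest worst-case results count containers or measure a strip. By Caprara's analysis [Cap08], see also [Sha20], the optimal number of bins is asymptotically at most about $1.691^d$ times a volume bound from DFFs. For $d=2$, the optimal strip height can be $5/4$ times the value of the contiguous relaxation [BDGS15]. For $d=2$ the volume bound also guarantees a packing after enlargement by $3/2$, by Steinberg's theorem [Ste97]. We know of no earlier determination of the threshold for conservative scales.

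Two examples show what simple constructions give.

**Example 1.** Take two cubes of side $W-1$ in a cube of side $W$, with $d$ so large that $2(1-1/W)^{d-1}\le1$. The bar, slice and contiguous relaxations accept this instance, although a packing needs side $2W-2$. However, the DFF that rounds sizes above $W/2$ up to $W$ rejects it.

**Example 2.** Take $d=6$, a cube of side 2, and five items indexed modulo 5. On axis $k\le5$, items $k$ and $k+1$ have size 1 and the others have size 2. On axis 6 all sizes are 1.

The maximal extreme scales on the first five axes keep a stable set of the 5-cycle, hence at most two items. So no volume bound from conservative scales rejects the instance. On the other hand, each of the two positions on axis 6 can take only two items. The instance therefore fits into no cube of side less than 3.

Obstructions made of pairwise conflicts, as in Example 2, end at the factor $3/2$. If two items fit next to each other on some axis, then one of them has at most half the container size there. After enlargement by $3/2$ it fits next to every item. Thus it is conceivable that conservative scales lower the threshold from 2 to $3/2$. We show that they do not lower it at all.

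### 1.3 Our contributions

Section 2 proves that the volume bound has threshold at most $1+1/m$ on $m$-small instances. Section 3 defines a family of tests that dominates all the relaxations above and states the main result, Theorem 4. For every $\lambda<1+1/m$ and all large $d$, some $m$-small instance passes all these tests and needs exponentially many containers enlarged by $\lambda$. The proof is in Section 4. Section 5 shows that the same instances survive probing, and exponentially many Sherali–Adams rounds on the ILP model of [BKRS09]. Section 6 gives a different bound that rejects them when $m=1$.

The proof borrows two ideas. The *clash* relation of Section 4.3 comes from learning theory [KuW07, KSZ19], where Simon [Sim22] bounded clash-free families by counting inside sets with one additional element. To handle sparse random families, we use a weighted form of the Kleitman–Winston algorithm [KW82], in the manner of the container method [BMS15, ST15].

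## 2 The Volume Bound

The upper bound uses the layer method of Meir and Moser [MM68]. The induction leaves one item uncounted, a device also found in [Cap08], cf. [Sha20, Property 2].

**Lemma 1.** *Let $a_k,b_k>0$ for $k\in D$. Consider items with $w_i^k\le a_k$ for all $i,k$. If their total volume, not counting one designated item, is at most $\prod_k b_k$, then they fit into the container $(a_1+b_1,\dots,a_d+b_d)$.*

*Proof.* The case $d=1$ is immediate. Let $d>1$ and $S=\prod_{k<d}b_k$. Call $w_i^d$ the height of item $i$ and $s_i=\prod_{k<d}w_i^k$ its cross-section. Number the non-designated items by non-increasing height. Give item $i$ the interval $[\sigma_{i-1},\sigma_i)$, where $\sigma_i=s_1+\dots+s_i$. Let $h(x)$ be the height of the item whose interval contains $x$, and $0$ if there is none.

For $j\ge0$, let group $j$ consist of the items with $jS<\sigma_i\le(j+1)S$. Add the designated item to group 0. In each group, the cross-sections of all items but one sum to at most $S$. By induction, each group can be packed into a single layer.

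Layer 0 has height at most $a_d$. For $j\ge1$, the first item of a non-empty group $j$ has $\sigma_i>jS$. Its height is therefore at most $h(x)$ for all $x<jS$, and hence at most $S^{-1}\int_{(j-1)S}^{jS}h$. So the layers $j\ge1$ have total height at most $S^{-1}\int_0^\infty h\le b_d$. ∎

Taking $a_k=W_k/m$ and $b_k=W_k$, we obtain

**Theorem 2.** *Every $m$-small instance that satisfies the volume bound fits into the container enlarged by $1+1/m$. Such a packing can be found in time polynomial in the input size, including $d$.*

## 3 Low-Dimensional Relaxations of OPP

### 3.1 Scales and clear instances

Let $\emptyset\ne J\subseteq D$. A set $P\subseteq I$ is a *$J$-pattern* if the projections of its items onto the axes in $J$ can be packed into the projection of the container. A *$J$-scale* is a function $f:I\to\mathbb R_+$ such that

$$\sum_{i\in P}f(i)\le1\qquad\text{for every $J$-pattern }P .$$

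The $\{k\}$-scales are exactly the conservative scales of axis $k$, normalized to container size 1. They include the sizes $w_i^k/W_k$ and their images under DFFs. Equal items may receive different values. For larger $J$, the $J$-scales are the dual solutions of the set-covering LP whose columns are exact $|J|$-dimensional packings.

**Definition.** Let $1\le q<d$. A *test of order $q$* consists of a partition $D=J_0\cup J_1\cup\dots\cup J_b$ into blocks of at most $q$ axes, where $J_0$ may be empty, and a $J_\beta$-scale $f_\beta$ for each $\beta\ge1$. The instance passes the test if

$$\sum_{i\in I}\ \prod_{\beta=1}^b f_\beta(i)\le1. \tag{1}$$

An instance is *$q$-clear* if it passes every test of order $q$.

The axes in $J_0$ are ignored, so (1) can fail even for a feasible instance. This is intended: a clear instance satisfies more than the relaxations ask for. Clearness is preserved when items are deleted, since a scale can be extended by zeros. It is also preserved when items are made smaller, since this only adds patterns.

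**Lemma 3.** *A $q$-clear instance satisfies the volume bound for all conservative scales. Moreover, let $1\le|K|\le q$, choose conservative scales $f_k$ for $k\notin K$, and give item $i$ the demand $u_i=\prod_{k\notin K}f_k(i)$. Then:*

*(a) in every placement of the $K$-projections inside the container, each point is covered by total demand at most 1;*

*(b) the demands can be met by $K$-patterns of total usage at most 1.*

*Proof.* For the first claim take $J_0=\emptyset$ and singleton blocks. Taking $J_0=K$ instead gives $\sum_iu_i\le1$, which implies (a). For (b), use the pattern $\{i\}$ with usage $u_i$. ∎

For $|K|=1$, part (a) solves the contiguous relaxation and hence the slice relaxation, and part (b) solves the bar relaxation. With the original sizes, multiplication by $\prod_{k\notin K}W_k$ makes the usages integral. Thus Lemma 3 covers the integer versions of these relaxations, as well as their combinations with conservative scales. Sets with $|K|>1$ give relaxations with exact higher-dimensional patterns, in the spirit of the layer relaxation of [Sch99].

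### 3.2 The main theorem

**Theorem 4.** *Let $m\ge1$ be an integer and $1\le\lambda<1+1/m$. There are a constant $c>0$ and integers $W$ and $\ell\le W/m$ such that, for every sufficiently large $d$, some $d$-dimensional instance has the following properties.*

1. *The container is the cube of side $W$, all item sizes are $1$ or $\ell$, and $n\le W^d$.*
2. *The instance is $\lfloor cd\rfloor$-clear, and it remains so when a cube of side $W-1$ is added to the items.*
3. *A cube of side $\lambda W$ can hold at most $2^{-cd}n$ of the items.*

Together with Theorem 2 this determines the threshold.

**Corollary 5.** *Let $q(d)\ge1$ satisfy $q(d)=o(d)$. Suppose a relaxation implies the volume bound and accepts all $q(d)$-clear instances. Then its threshold on $m$-small instances is exactly $1+1/m$. In particular, the bar, slice and contiguous relaxations, taken together and combined with all conservative scales, have threshold exactly 2.*

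For the next consequence, take $T$ copies of the instance. Every scale restricts to a scale on each copy, so all volume bounds are at most $T$. By property 3, at least $2^{cd}T$ containers are needed.

**Corollary 6.** *For each fixed $1\le\lambda<2$, the asymptotic worst-case ratio between the optimal number of bins enlarged by $\lambda$ and the best volume bound from conservative scales for the original bins is at least $2^{\Omega(d)}$.*

So the exponential dependence on $d$ in Caprara's analysis cannot be removed by a better choice of DFFs, even with enlarged bins.

*Idea of the proof of Theorem 4.* Let $m=1$. An item of *type* $A\subseteq D$ is short on the axes in $A$ and almost as long as the container on the others. We take a sparse random family of types of equal size $r$, and many items of each type. Because the family is sparse, no product of scales gives much weight to many types at once.

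In a real packing, different types have to avoid each other. In a cube of side $\lambda W$ with $\lambda<2$, all long sides on an axis cover a common middle part. A short side can avoid them only in one of the two remaining margins. Each margin is narrower than $W$ by a constant factor, which suggests an exponential loss in $r$.

For $\lambda>3/2$, however, the two margins together are wider than $W$, and non-guillotine layouts can use both. The main work is to show that this gains very little when $r$ is large, although the family is sparse.

## 4 The Hard Instances

### 4.1 Parameters and construction

Fix $m$ and $\lambda$. Choose an integer $\ell\ge62$ with $\lambda m(\ell+2)<(m+1)\ell$, and put

$$V=\ell+2,\qquad W=mV,\qquad Z=\lfloor\lambda W\rfloor,\qquad \mu=\frac{(m+1)\ell-Z}{m\ell}.$$

Then $m\ell<Z<(m+1)\ell$ and $0<\mu<1$. Next choose $\gamma\in(0,1/4]$, and then $\alpha\in(0,1/3)$, such that

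$$(e/\gamma)^{2\gamma}\le e^{\mu/4},\qquad (2W)^{3\gamma}\le e^{\mu/4},\qquad \Big(\frac{1-\alpha}{\alpha}\Big)^{\gamma}\ge32V. \tag{2}$$

None of these numbers depends on $d$. From now on $d$ is sufficiently large. Put

$$r=\lfloor\alpha d\rfloor,\qquad q=\lfloor\gamma r\rfloor,\qquad N=\binom dr,\qquad p=V^{-r},\qquad \Delta=(32V)^r .$$

We use the estimate $\sum_{s\le\gamma r}\binom rs\le(e/\gamma)^{\gamma r}$ and the bound $N\ge(d/r)^r$. With (2) they give

$$C:=\sum_{s\le q}\binom rs^2\le e^{\mu r/4},\qquad (2W)^{3q}\le e^{\mu r/4},\qquad \Big(\frac r{d-r}\Big)^{\gamma r}\le\frac1\Delta,\qquad pN\ge32^r. \tag{3}$$

Let $\mathcal F$ contain each $r$-subset of $D$ independently with probability $p$. For each $A\in\mathcal F$, the instance has

$$\kappa=\big\lfloor m^dV^re^{-\mu r/3}\big\rfloor$$

items of type $A$. Such an item has size 1 on the axes in $A$ and size $\ell$ on the other axes.

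We say that an event holds *with high probability* if its probability tends to 1 as $d\to\infty$. By Chebyshev's inequality, with high probability

$$|\mathcal F|\ge pN/2. \tag{4}$$

We also need a Chernoff bound. If $X$ is a sum of independent random variables with values in $[0,1]$, then $\mathbb E e^X\le e^{(e-1)\mathbb EX}$, so

$$\Pr[X\ge x]\le\exp(2\,\mathbb EX-x). \tag{5}$$

### 4.2 The instances are clear

A *profile* on a block $J$ is a function $g$ on the subsets of $J$ such that

$$0\le g(S)\le V^{-|S|}\quad(S\subseteq J),\qquad \sum_{S\subseteq J}g(S)\le1 .$$

**Lemma 7.** *With high probability, the following holds for every partition of $D$ into blocks $J_\beta$ of at most $q$ axes and all profiles $g_\beta$ on them:*

$$\sum_{A\in\mathcal F}\prod_\beta g_\beta(A\cap J_\beta)\le d^2\,2^{q+1}\,V^{-r}. \tag{6}$$

*Proof.* The left-hand side is linear in each $g_\beta$, so it suffices to consider vertices of the profile polytopes. At a vertex, at most one coordinate lies strictly between its two bounds. The vertex is determined by stating, for each coordinate, whether it is at its lower bound, at its upper bound, or at neither. Hence each block has at most $3^{2^q}$ vertices. There are at most $d^d\,3^{d2^q}\le\exp(d^22^q)$ choices of a partition and vertices.

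Fix one choice, and let $X$ be $V^r$ times the left-hand side of (6). Its summands are independent and lie in $[0,1]$. Since $pV^r=1$,

$$\mathbb EX=\sum_{|A|=r}\prod_\beta g_\beta(A\cap J_\beta)\le\prod_\beta\sum_{S\subseteq J_\beta}g_\beta(S)\le1 .$$

By (5) and the union bound, the failure probability is at most $\exp(2-d^22^q)$. ∎

A scale can concentrate its weight on a few individual items. The next proof treats these items separately.

**Lemma 8.** *If $\mathcal F$ has the property in Lemma 7, then the instance together with a cube of side $W-1$ is $q$-clear.*

*Proof.* Call the cube item 0 and fix a test $(J_0,\dots,J_b;f_1,\dots,f_b)$.

*Step 1: exceptional items.* For $\beta\ge1$ and $S\subseteq J_\beta$, let the *class* $(\beta,S)$ consist of the items $i\ne0$ whose type $A$ satisfies $A\cap J_\beta=S$. Mark the $W^q$ items of the class with the largest values of $f_\beta$, or all of them if there are fewer. Let $\tau_\beta(S)$ be the largest value of $f_\beta$ on the remaining items of the class, and $0$ if none remain. If $\tau_\beta(S)>0$, then more than $W^q$ items of the class have value at least $\tau_\beta(S)$.

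Let $E$ consist of item 0 and all items marked in some class. Then $|E|\le d(2W)^q+1$. Put

$$\tau^*=\max\{\tau_\beta(S):\beta\ge1,\ S\ne\emptyset\}.$$

We show that the items outside $E$ contribute at most $\tau^*$ to (1), and the items in $E$ at most $1-\tau^*$.

*Step 2: the functions $g_\beta=m^{|J_\beta|}\tau_\beta$ are profiles.* The projection of the container onto $J_\beta$ splits into $m^{|J_\beta|}$ cubes of side $V$. Each cube can hold $V^{|S|}$ projections from the class $(\beta,S)$, arranged in a grid. Alternatively, it can hold one projection from every class: place the one from $(\beta,S)$ at coordinate $\ell$ on the axes of $S$ and at $0$ on the others.

Both arrangements use at most $W^q$ items per class in total. Fill them with the best items of the classes having $\tau_\beta(S)>0$. Since $f_\beta$ is a scale, we get $V^{|S|}g_\beta(S)\le1$ and $\sum_Sg_\beta(S)\le1$.

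*Step 3: the items outside $E$.* Such an item of type $A$ contributes at most $\prod_{\beta\ge1}\tau_\beta(A\cap J_\beta)$. Since $r>q$, the set $A$ meets some block $J_{\beta'}$ with $\beta'\ge1$. Fix $\beta'$ and consider the types that meet $J_{\beta'}$. For these types the factor of $J_{\beta'}$ is at most $\tau^*$.

The constant function $g^\circ=(2V)^{-q}$ is a profile on every block $J$, and

$$1\le(2W)^q\,m^{-|J|}\,g^\circ .$$

Insert this inequality for $J_{\beta'}$, and for $J_0$ if it is non-empty. Then apply (6), using $g^\circ$ on these blocks and $g_\beta$ on the others. Summing over at most $d$ choices of $\beta'$ bounds the contribution by

$$d\,\kappa\,\tau^*\,(2W)^{2q}\,m^{-d}\,d^22^{q+1}V^{-r}\ \le\ 2d^3(2W)^{3q}e^{-\mu r/3}\,\tau^*\ \le\ 2d^3e^{-\mu r/12}\,\tau^*\ \le\ \tau^* .$$

*Step 4: the items in $E$.* Let $\tau^*=\tau_{\beta^*}(S^*)$ with $S^*\ne\emptyset$. We claim that

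$$f_{\beta^*}(i)\le1-\tau^*\qquad\text{for every item } i. \tag{7}$$

This is clear if $\tau^*=0$. Otherwise, the class $(\beta^*,S^*)$ contains an item $i'\ne i$ of value at least $\tau^*$. On an axis of $S^*$, the sizes of $i$ and $i'$ sum to at most $(W-1)+1$. So $\{i,i'\}$ is a $J_{\beta^*}$-pattern, and (7) follows.

Let $D'=D\setminus(J_0\cup J_{\beta^*})$. Every type has at least $r-2q\ge r/2$ axes in $D'$, and $2^{r/2}\ge|E|$ by (3). Hence we can greedily choose pairwise distinct sets $B_i$, $i\in E$, such that $B_0=\emptyset$ and, for $i\ne0$, the set $B_i\subseteq D'$ is contained in the type of $i$.

Place item $i$ at coordinate $W-1$ on the axes of $B_i$ and at $0$ on the others. If $B_i\cap J_\beta\ne B_{i'}\cap J_\beta$, then the $J_\beta$-projections of $i$ and $i'$ do not overlap. Thus a set containing at most one item for each value of $B_i\cap J_\beta$ is a $J_\beta$-pattern. Since the $B_i$ are distinct,

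$$\sum_{i\in E}\ \prod_{\beta\ne0,\beta^*}f_\beta(i)\ \le\ \prod_{\beta\ne0,\beta^*}\ \sum_{S\subseteq J_\beta}\ \max_{i\in E:\,B_i\cap J_\beta=S}f_\beta(i)\ \le\ 1,$$

where an empty maximum is $0$. By (7), the items in $E$ contribute at most $1-\tau^*$. ∎

### 4.3 Clash-free sets

For $M\subseteq D$, let

$$\mathcal V_M=\{(A,z):\ A\subseteq D,\ |A|=r,\ z\in\{0,1\}^D,\ z_k=0\text{ for all }k\in M\}.$$

Two elements $(A,z)$ and $(A',z')$ *clash* if $z$ and $z'$ agree on $A\cup A'$. A set is *clash-free* if no two distinct elements of it clash.

The *fiber* of $(A,z)$ consists of the elements of $\mathcal V_M$ with the same $A$ and the same restriction $z|_A$. Each $A$ has at most $2^r$ fibers, and a clash-free set has at most one element in each fiber. We need to improve substantially on the resulting bound of $2^r$ elements per type.

Let $U$ be a uniformly random $2r$-subset of $D$, and put

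$$R=\binom{2r}r,\qquad Q_M=\mathbb E_U\,2^{|U\setminus M|},\qquad \theta_M=\frac{2CQ_M}{R}.$$

Note that $\theta_M\ge2\cdot4^{-r}$.

**Lemma 9.** *Let $Y\subseteq\mathcal V_M$ meet at least $\theta_MN$ fibers. For $v\in Y$, let $\omega(v)$ be the reciprocal of the number of elements of $Y$ in the fiber of $v$. Then for some $v\in Y$, the elements of $Y$ that clash with $v$ have total weight at least $\Delta$.*

*Proof.* The total weight $\Omega$ of $Y$ is the number of fibers it meets. A fixed $r$-set lies in $U$ with probability $\pi=R/N$. For $y\in\{0,1\}^U$, let $X(U,y)$ be the total weight of the elements $(A,z)\in Y$ with $A\subseteq U$ and $z|_U=y$. Then

$$\mathbb E_U\sum_yX(U,y)=\pi\Omega\ge\theta_MR=2CQ_M .$$

For each $U$, at most $2^{|U\setminus M|}$ terms are non-zero. The Cauchy–Schwarz inequality gives

$$\mathbb E_U\sum_yX(U,y)^2\ \ge\ \frac{(\pi\Omega)^2}{Q_M}\ \ge\ 2C\pi\Omega. \tag{8}$$

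The left-hand side sums $\omega(v)\omega(v')$ over ordered pairs $v=(A,z)$, $v'=(A',z')$ with $A\cup A'\subseteq U$ and $z|_U=z'|_U$. All these pairs clash. Call a pair *near* if $|A'\setminus A|\le q$, and *far* otherwise.

Given $U$ and $v$, a near pair has at most $C$ choices of $A'$. For each choice, $v'$ lies in the fiber given by $z|_{A'}$, whose weight is at most 1. So near pairs contribute at most $C\pi\Omega$ to (8), and far pairs contribute at least $C\pi\Omega\ge\pi\Omega$.

For a far pair, $s=|A'\setminus A|>\gamma r$. By (3),

$$\Pr[A\cup A'\subseteq U]=\pi\prod_{t=0}^{s-1}\frac{r-t}{d-r-t}\le\pi\Big(\frac r{d-r}\Big)^s\le\frac\pi\Delta .$$

Hence the sum of $\omega(v)\omega(v')$ over all clashing ordered pairs is at least $\Delta\Omega$. Averaging over $v$ proves the lemma. ∎

Lemma 9 concerns all $r$-sets. Our family keeps only a fraction $p$ of them, and a packing can be adapted to the family. The next lemma shows that such adaptation does not help.

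**Lemma 10.** *With high probability, the following holds for every $M\subseteq D$. If $G\subseteq\mathcal V_M$ is clash-free and $A\in\mathcal F$ for all $(A,z)\in G$, then $|G|\le4\theta_M\,pN$.*

*Proof.* Fix an order on $\mathcal V_M$. For an arbitrary clash-free $G\subseteq\mathcal V_M$, run the following procedure, which does not refer to $\mathcal F$. Start with $Y=\mathcal V_M$ and $T=\emptyset$. While $Y$ meets at least $\theta_MN$ fibers, take the first $v\in Y$ with the property in Lemma 9, and proceed as follows.

- If $v\notin G$, delete $v$ from $Y$.
- If $v\in G$, add $v$ to $T$. Delete from $Y$ all elements that clash with $v$, including $v$ itself.

Throughout, $G\subseteq T\cup Y$. The final set $Y$ is determined by $M$ and the final set $T$, because an examined element belongs to $G$ if and only if it belongs to $T$.

To bound $|T|$, let $H(j)=1+\frac12+\dots+\frac1j$, with $H(0)=0$, and consider

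$$\Psi=\sum_{\text{fibers }\varphi}H(|Y\cap\varphi|).$$

Initially $\Psi\le2^rN\,H(2^d)\le2^rNd$. Deleting $j'$ of the $j$ elements in a fiber decreases its term by at least $j'/j$, which is their weight. So each addition to $T$ decreases $\Psi$ by at least $\Delta$. Therefore

$$|T|\le\sigma:=\frac{2^rNd}{\Delta}=d\,16^{-r}pN .$$

By (3), $\sigma\ge1$. Since $|\mathcal V_M|\le4^d$, there are at most $2^d(4^d+1)^\sigma\le e^{3d\sigma}$ possible final pairs $(M,Y)$.

Fix such a pair. Let $X$ count the fibers that meet $Y$ and whose set $A$ belongs to $\mathcal F$. Grouping the fibers by $A$ shows that $2^{-r}X$ is a sum of independent variables in $[0,1]$. Its expectation is at most $\eta=2^{-r}\theta_MpN$, and

$$\eta\ge2\cdot8^{-r}pN=2^{r+1}\sigma/d\ge4d\sigma .$$

By (5), $\Pr[X\ge3\theta_MpN]\le e^{-\eta}\le e^{-4d\sigma}$. So with high probability $X<3\theta_MpN$ for all final pairs simultaneously.

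In that event, let $G$ be as in the statement. It has at most one element in each fiber, so

$$|G|\le|T|+X\le\sigma+3\theta_MpN\le4\theta_MpN . \qquad ∎$$

### 4.4 Enlarged containers

**Lemma 11.** *If $\mathcal F$ has the property in Lemma 10, then a cube of side $\lambda W$ holds at most*

$$8(2r+1)\,e^{-3\mu r/4}\,m^d\ell^r\,pN$$

*items of the instance.*

*Proof.* Consider a packing of $n'$ items and round its coordinates down. On each axis, an item then occupies 1 or $\ell$ consecutive cells from $\{0,\dots,Z-1\}$.

Choose $\xi_k\in\{0,\dots,m\ell-1\}$ uniformly and independently for $k\in D$. Let $M=\{k:\xi_k+\ell\ge Z\}$. Each axis belongs to $M$ independently with probability $\mu$. We declare certain sides on axis $k$ to be *hit*.

- A short side in cell $x$ is hit if $x<m\ell$ and $\xi_k=x$, or if $x\ge m\ell$ and $\xi_k=x-\ell$. Since $x<(m+1)\ell$, this has probability $1/(m\ell)$.
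- A long side starting in cell $x$ is hit if $\lfloor\xi_k/\ell\rfloor=\lfloor x/\ell\rfloor$. Since $x\le Z-\ell<m\ell$, this has probability $1/m$.

Every hit side contains exactly one of the cells $\xi_k$ and $\xi_k+\ell$. All hit long sides on axis $k$ contain the cell $(\lfloor\xi_k/\ell\rfloor+1)\ell-1$.

An item *survives* if all its sides are hit, which has probability $m^{-d}\ell^{-r}$. To a survivor of type $A$ assign the pair $(A,z)$, where $z_k=0$ if its side on axis $k$ contains $\xi_k$, and $z_k=1$ otherwise. For $k\in M$, the cell $\xi_k+\ell$ lies outside the container, so $z_k=0$. Thus $(A,z)\in\mathcal V_M$.

Suppose the pairs $(A,z)$ and $(A',z')$ of two different survivors clash. On each axis in $A\cup A'$ the two items share the cell $\xi_k+z_k\ell$. On every other axis both have hit long sides, and again they share a cell. So the items overlap, a contradiction.

Hence the survivors correspond injectively to a clash-free set. By Lemma 10 their number is at most $4\theta_MpN$. Taking expectations gives

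$$n'\,m^{-d}\ell^{-r}\le4pN\,\mathbb E\,\theta_M .$$

For fixed $U$, independence gives $\mathbb E\,2^{|U\setminus M|}=(2-\mu)^{2r}$. Using $R\ge4^r/(2r+1)$ and (3), we obtain

$$\mathbb E\,\theta_M\le2C(2r+1)(1-\mu/2)^{2r}\le2(2r+1)e^{-3\mu r/4}. \qquad ∎$$

*Proof of Theorem 4.* Fix a family $\mathcal F$ that satisfies (4) and has the properties in Lemmas 7 and 10. Put $c=\alpha\min\{\gamma,\mu\}/2$.

For large $d$ we have $1\le\lfloor cd\rfloor\le q$, so Lemma 8 gives property 2. In particular the volume bound holds, whence $n\le W^d$. This gives property 1.

By (4),

$$n=\kappa|\mathcal F|\ge\tfrac14\,m^dV^re^{-\mu r/3}\,pN .$$

By Lemma 11 and $\ell<V$, a cube of side $\lambda W$ holds at most the fraction $32(2r+1)e^{-5\mu r/12}$ of the items. Since $5/12>(\ln2)/2$, this fraction is at most $2^{-cd}$ for large $d$. ∎

## 5 Probing and Lifting

The ILP model (2) of [BKRS09] has binary position variables for each item and axis. It also has intersection variables $\delta_{ij}^k$, where $\delta_{ij}^k=0$ forces items $i$ and $j$ apart on axis $k$.

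Probing sets one such variable to 0 and recomputes the bounds. Patterns on the other axes may then no longer contain both $i$ and $j$. We also allow the conservative scales to exploit this restriction, as in [FS04, Section 6]. If the bounds report infeasibility, the variable is fixed to 1. If $d-1$ variables of a pair have been fixed to 1, the last one is fixed to 0.

**Proposition 12.** *For the instances of Section 4, let $w_i^k+w_j^k\le W$ and set $\delta_{ij}^k=0$. Then the volume bound and the bar, slice and contiguous relaxations still accept, with any conservative scales. Consequently, probing never proves these instances infeasible.*

*Proof.* Put $i$ and $j$ side by side along axis $k$ and replace them by their bounding box $g$. Its size on axis $k$ is $2$, $\ell+1$ or $2\ell$, and the last case occurs only for $m\ge2$. So all sizes of $g$ are at most $W-1$. By property 2 of Theorem 4, the new instance is 1-clear.

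Given scales for the probed instance, define

$$f_k(g)=f_k(i)+f_k(j),\qquad f_{k'}(g)=\max\{f_{k'}(i),f_{k'}(j)\}\quad(k'\ne k).$$

These are scales for the new instance. Indeed, in a pattern on axis $k$ we may replace $g$ by both items, and on any other axis by either one of them.

The modified volume of $g$ is at least the sum of those of $i$ and $j$, so the volume bound holds. For a relaxation along an axis $k_0\ne k$, the demands satisfy $u_g\ge u_i+u_j$. The total demand is therefore still at most 1, and the solutions in Lemma 3 apply.

For $k_0=k$ we have $u_g\ge\max\{u_i,u_j\}$. In the schedule, run $i$ and $j$ consecutively in place of $g$. In the bar relaxation, replace the pattern $\{g\}$ by $\{i,j\}$, dropping an item once its demand is met.

Thus probing fixes only the variables with $w_i^k+w_j^k>W$, which the sizes force anyway. Each pair has at least $r\ge2$ other axes, so no variable is ever fixed to 0 permanently. ∎

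Corollary 5 therefore remains true for these relaxations strengthened by probing. Lifting the ILP model does not help either.

**Proposition 13.** *For the instances of Section 4, take the LP relaxation of model (2a)–(2e) of [BKRS09]. Add the resource constraints of the contiguous relaxations, for all axes and all conservative scales. The level-$t$ Sherali–Adams relaxation [SA90] of this LP is feasible whenever $2t+2\le2^r$.*

*Proof.* In each added constraint the demands sum to at most 1. So these constraints follow from the assignment equations and non-negativity, and can be ignored.

For a set of at most $2^r$ items, define a random packing. An item of type $A$ gets coordinate $0$ on the axes outside $A$, and coordinate $W-2$ or $W-1$ on each axis in $A$. Items of the same type get distinct vectors among these $2^r$ possibilities, uniformly at random and independently for different types. Items of different types $A,A'$ are separated on any axis of $A\setminus A'$, since $\ell\le W-2$. Set the intersection variables according to the positions.

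These distributions are consistent under restriction to subsets of items, so they assign a well-defined value to every monomial involving at most $2^r$ items. Each variable and each remaining constraint involves at most two items. A lifted constraint of level $t$ thus involves at most $2t+2$ items, and it holds as an expectation over packings of these items. ∎

## 6 A Bound from the Container Walls

The instances are hard for products of low-dimensional bounds, but their infeasibility is not hard to prove by other means. The following bound aggregates the point-capacity constraints of position-indexed models such as [Bea85].

Choose margin widths $0\le t_k<W_k/2$, and put

$$A_i=\{k:w_i^k<W_k-t_k\},\qquad v_i=\prod_{k\in A_i}\frac{w_i^k}{W_k}.$$

**Proposition 14.** *If an OPP instance is feasible, then the following transportation problem has a solution $y\ge0$:*

$$\sum_{B\subseteq A_i}y_{iB}=v_i\quad(i\in I),\qquad \sum_{i:\,A_i\supseteq B}y_{iB}\le\prod_{k\in B}\frac{2t_k}{W_k}\quad(B\subseteq D). \tag{9}$$

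*Proof.* Rescale so that $W_k=1$ for all $k$. Split axis $k$ into the *middle* $[t_k,1-t_k]$ and the *margins*. In a packing, the side of item $i$ on an axis $k\notin A_i$ contains the whole middle.

For $k\in A_i$, let $\rho_i^k$ be the length of its side lying in the margins. Put

$$y_{iB}=\prod_{k\in B}\rho_i^k\prod_{k\in A_i\setminus B}(w_i^k-\rho_i^k).$$

The equations in (9) follow by expanding the product $v_i$.

Now consider the points whose coordinates lie in the margins exactly for $k\in B$. This zone has volume $\prod_{k\in B}2t_k\prod_{k\notin B}(1-2t_k)$. An item with $A_i\supseteq B$ occupies at least the volume $y_{iB}\prod_{k\notin B}(1-2t_k)$ in it. Summing over the items gives the inequalities. ∎

**Proposition 15.** *For the instances of Section 4 with $m=1$, take $t_k=2$ for all $k$. Then (9) has at most $n^2$ variables, and its total demand exceeds its total usable capacity by a factor $2^{\Omega(d)}$.*

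*Proof.* Here $W=V\ge64$, and $A_i$ is the type of $i$. There are $n2^r\le n^2$ variables. The total demand is $\kappa|\mathcal F|V^{-r}\ge\frac12e^{-r/3}|\mathcal F|$.

Only subsets $B$ of members of $\mathcal F$ are usable. Those with $|B|\ge r/2$ have total capacity at most

$$|\mathcal F|\,2^r(4/V)^{r/2}\le2^{-r}|\mathcal F|.$$

For $s<r/2$, (3) gives $\binom ds\le N\big(\frac r{d-r}\big)^{r/2}\le N/\Delta$. So the remaining sets have total capacity at most $rN/\Delta\le2r\,32^{-r}|\mathcal F|$, by (4). The total capacity is therefore at most $2^{1-r}|\mathcal F|$. The claim follows because $2e^{-1/3}>1$. ∎

## 7 Conclusions

We determined the dimension-free guarantee of the one-dimensional relaxations of OPP. With conservative scales and probing, or without them, their threshold is 2, and it is $1+1/m$ on $m$-small instances. Below the threshold, the number of containers needed can be exponential in $d$. Exact patterns on $o(d)$ axes do not change these values.

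Our instances have very large dimension, and the constant $c$ is small. The results do not contradict the good practical performance of these bounds for $d=2$ and $d=3$, and they do not determine the thresholds in those dimensions.

It remains open whether some polynomial-time relaxation has a threshold below 2. A threshold below $3/2$ is impossible unless P = NP. To see this, take a graph, one item per vertex, and a cube of side 2. Use two axes on which all sizes are 1. For each non-adjacent pair, add an axis on which these two items have size 1 and all others have size 2. The items fit if and only if the graph is 4-colorable, and a cube of side less than 3 gives no advantage.

By Theorem 4, a relaxation with threshold below 2 has to reject some clear instances. The wall bound (9) does so, and it could be a starting point.
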